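# On the likelihood threshold for correct convergence of the EM algorithm for Gaussian mixtures with small overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Fu showed that the EM algorithm for a Gaussian mixture with small overlap contracts on some neighborhood of the consistent solution. Their simulations suggested that this neighborhood grows as the overlap decreases. This paper determines, to leading order, the likelihood level that guarantees correct convergence. We assume that the number of components is known, that the mixing proportions are bounded below, and that the overlap $e$ is small enough in terms of that bound. The dimension and the covariance matrices are arbitrary, and all parameters are estimated.

Let $T$ be the least Kullback–Leibler cost of merging two true components. We prove that population EM converges to the true parameters from every initial value whose expected log-likelihood is within $T-O(T^{5/6})$ of the maximum, and that it fails from some initial value within $T$. From the same good initial values, sample EM almost surely converges to the consistent solution once the sample is large enough. The threshold is at least $(\bar\alpha-o(1))\ln\ln(1/e)$, where $\bar\alpha$ is the average of the two smallest proportions, and this bound is attained.

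*Keywords:* EM algorithm; Gaussian mixture; Overlap; Correct convergence; Basin of attraction

## 1. Introduction

The EM algorithm [1] never decreases the likelihood, but the general theory [2,3] does not say which stationary point it will reach. For Gaussian mixtures, Xu and Jordan [4] and Ma, Xu and Jordan [5] connected its local speed with the overlap $e$ of the components. Ma and Fu [6] then bounded the Jacobian of the EM mapping at the true parameters by $o(e^{0.5-\varepsilon})$. They assumed that the proportions are bounded below, that all covariance eigenvalues are comparable, and that all distances between means are comparable. Their bound gives a neighborhood of correct convergence, but not its size.

Explicit neighborhoods were found later for restricted covariances, following the population analysis of Balakrishnan, Wainwright and Yu [7]. Known identity covariances are treated in [8,9], where the initial error of a mean may be almost half the separation. Kwon and Caramanis [10] allow unknown spherical covariances, and Bing, Kong and Li [11] allow one unknown covariance shared by all components. Each of these results starts the algorithm close to the true parameters or the true labels.

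With known covariances, there are also global results for two components [12,13], for mixtures on the line [14], and for over-parameterized gradient EM [15]. In the other direction, the likelihood can have bad local maxima at which one fitted Gaussian covers several true ones [16,17]. To our knowledge, no sharp convergence region has been given for the model of [6], in which each component has its own unknown covariance matrix.

We obtain such a region for small overlap, keeping only the first of the three assumptions of [6]. The region is a level set of the expected log-likelihood, and the critical level is the cost of merging two true components. In particular, EM converges correctly from any initial value that closes a fixed fraction of the likelihood gap between the best $(K-1)$-component mixture and the truth, provided the overlap is small enough. The constants do not depend on the dimension, and the level is asymptotically sharp for each mixture individually. As a step in the proof, we also extend the Jacobian bound, with exponent arbitrarily close to one in an affine-invariant norm, to a neighborhood that grows as $e\to0$.

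The merging cost is the one used by Runnalls [18] for mixture reduction. Comparing a $K$-cluster solution with the best $(K-1)$-cluster solution is an idea of Ostrovsky et al. [19] for $K$-means. For separated spherical mixtures, a small error in total variation is known to force accurate parameters [10,20]. Here the permitted divergence tends to infinity, and the initial parameters need not be accurate.

Section 2 contains the model, the definitions and two lemmas. Section 3 states and proves the main theorem. Section 4 works out three examples, and Section 5 concludes.

## 2. Gaussian mixture, definitions and lemmas

Consider mixtures of $K\ge2$ Gaussians on $\mathbb R^d$,
$$P(x|\Theta)=\sum_{j=1}^K\alpha_jQ_j(x),\qquad Q_j=N(m_j,\Sigma_j),\tag{1}$$
where the $\alpha_j$ are positive with sum one and the $\Sigma_j$ are positive definite. The true parameter is $\Theta^*$, its components are $G_j=N(m_j^*,\Sigma_j^*)$, and $P=P(\cdot|\Theta^*)$. We assume throughout that $\alpha_j^*\ge\alpha>0$ for all $j$, so that $K\le1/\alpha$.

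Let $h_j=\alpha_jQ_j/P(\cdot|\Theta)$. The population EM mapping $\Theta^+=M(\Theta)$ is
$$\alpha_j^+=E_P[h_j],\qquad m_j^+=\frac{E_P[h_jx]}{\alpha_j^+},\qquad \Sigma_j^+=\frac{E_P[h_j(x-m_j^+)(x-m_j^+)^{\mathrm T}]}{\alpha_j^+}.\tag{2}$$
The sample mapping $M_N$ replaces $E_P$ by the average over $N$ independent observations from $P$. With $h_j^*$ the posteriors at $\Theta^*$, the overlap of [5,6] is
$$e=\max_{i\ne j}\int h_i^*h_j^*P\,dx.\tag{3}$$
The letter $e$ always denotes the overlap, and the exponential function is written $\exp$.

**Definition 1.** The *likelihood deficit* of $\Theta$ is
$$L(\Theta)=\mathrm{KL}\big(P\,\|\,P(\cdot|\Theta)\big)=E_P\ln P-E_P\ln P(\cdot|\Theta).$$

The ascent property of EM [1] says that $L(M(\Theta))\le L(\Theta)$.

**Definition 2.** The *merging cost* of $\Theta^*$ is
$$T=\min_{i\ne l}\ \min_{Q\text{ Gaussian}}\big[\alpha_i^*\mathrm{KL}(G_i\|Q)+\alpha_l^*\mathrm{KL}(G_l\|Q)\big].$$

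**Definition 3.** Describe the $j$th component of $\Theta$ by $\alpha_j$ and
$$u_j=\Sigma_j^{*-1/2}(m_j-m_j^*),\qquad V_j=\Sigma_j^{*-1/2}\Sigma_j\Sigma_j^{*-1/2}-I.$$
The *invariant norm* is
$$\|\Theta-\Theta'\|_*=\max_j\big(|\alpha_j-\alpha_j'|^2+|u_j-u_j'|^2+\|V_j-V_j'\|_F^2\big)^{1/2}.$$
The same symbol denotes the induced operator norm. Given $\eta\in(0,1)$, put $r=\eta^2/1000$ and define the compact convex set
$$W=\big\{\Theta:\ \alpha_j\ge\alpha/2,\ \ \|V_j\|_{\rm op}\le r,\ \ |u_j|^2+\|V_j\|_F^2\le r\ln(1/e)\ \text{ for all }j\big\}.$$

As in [21], we combine a mean and a covariance into one matrix. With $z=(1,x^{\mathrm T})^{\mathrm T}$, the *moment matrix* of a density $\mu$ is the positive definite matrix $E_\mu[zz^{\mathrm T}]$. The moment matrix $A$ of $N(m,\Sigma)$ satisfies $\det A=\det\Sigma$ and $z^{\mathrm T}A^{-1}z=1+(x-m)^{\mathrm T}\Sigma^{-1}(x-m)$. We write $H_j$ and $A_j$ for the moment matrices of $G_j$ and $Q_j$.

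Let $\psi(\lambda)=\lambda-1-\ln\lambda$. For positive definite $R$ and $A$, put $B(R,A)=\frac12\sum\psi(\lambda)$, where the sum runs over the eigenvalues of $A^{-1}R$. This quantity is unchanged by a common congruence, so any one matrix may be normalized to $I$.

If $\mu$ and the Gaussians $G,Q$ have moment matrices $R,H,A$, then
$$\mathrm{KL}(G\|Q)=B(H,A),\qquad E_\mu\ln\frac GQ=B(R,A)-B(R,H),\qquad \mathrm{KL}(\mu\|Q)\ge B(R,A).\tag{4}$$
The equalities are direct computations. The inequality follows from the second equality by choosing $G$ with $H=R$. We also have
$$B(R,A)=B(R,H)+B(H,A)+\tfrac12\operatorname{tr}[(A^{-1}-H^{-1})(R-H)].\tag{5}$$

By (5), a weighted sum $\sum_iw_iB(R_i,A)$ is smallest when $A$ is the weighted mean of the $R_i$. This is the centroid property of Bregman divergences [22]. In particular, for weights $a,b>0$ with $p=a/(a+b)$ and $q=1-p$,
$$J(R,S):=\min_A\,[aB(R,A)+bB(S,A)]=\frac{a+b}2\ln\frac{\det(pR+qS)}{(\det R)^p(\det S)^q}.\tag{6}$$
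Thus $T=\min_{i\ne l}J(H_i,H_l)$, with weights $\alpha_i^*,\alpha_l^*$. Finally, integrating $\psi'(\lambda)=(\lambda-1)/\lambda$ gives
$$(\lambda-1)^2\le2\max(1,\lambda)\,\psi(\lambda).\tag{7}$$

The first lemma collects perturbation bounds that do not involve the dimension.

**Lemma 1.** *Let $R,H,A,S$ be positive definite, and suppose that $B(R,H)\le s$.*

*(a) The eigenvalues $\lambda$ of $H^{-1}R$ satisfy $\lambda\ge\exp(-1-2s)$ and $\sum(\lambda-1)^2\le(1+4s)^2$.*

*(b) If $H\preceq\Lambda A$ with $\Lambda\ge1$, and $c=B(H,A)$, then*
$$|B(R,A)-B(R,H)-c|\le3\sqrt{\Lambda cs}+4\Lambda s.$$

*(c) If the weights in (6) satisfy $a,b\ge\alpha$ and $a+b\le1$, then*
$$J(H,S)\le J(R,S)+6s+4\sqrt{sJ(R,S)/\alpha}.$$

**Proof.** (a) We have $\sum\psi(\lambda)\le2s$ and $\psi(\lambda)\ge\max(-1-\ln\lambda,\ \lambda/2-1)$. Hence $\exp(-1-2s)\le\lambda\le2+4s$, and (7) gives $\sum(\lambda-1)^2\le8s+16s^2$.

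(b) Normalize $H=I$ and let $X=A^{-1}-I$. Then $\|X\|_{\rm op}\le\Lambda$, and $\|X\|_F^2\le4\Lambda c$ by (7). Split $R-I=E_1+E_2$ spectrally, according to whether $\lambda\le2$ or $\lambda>2$. By (7), $\|E_1\|_F^2\le8s$ and $\operatorname{tr}E_2\le8s$. Since $E_2\succeq0$,
$$\tfrac12|\operatorname{tr}X(R-I)|\le\sqrt{8\Lambda cs}+4\Lambda s.$$
Now apply (5).

(c) Normalize $R=I$, so that $H$ has eigenvalues $1/\lambda$. Obtain $H'$ from $H$ by replacing each of them with $\nu=\min(1/\lambda,2)$. We claim that
$$(\nu-1)^2\le8\psi(\lambda),\qquad\psi(\nu)\le4\psi(\lambda),\qquad\ln\frac1{\lambda\nu}\le2\psi(\lambda).$$
The first inequality follows from (7) when $\lambda\ge1/2$, and from $\psi(1/2)\ge1/8$ otherwise. The second follows from the first and (7) when $\lambda\le1$, and from $\psi(1/\lambda)\le\psi(\lambda)$ when $\lambda\ge1$. The third is trivial for $\lambda\ge1/2$. On $(0,1/2]$, the function $2\psi(\lambda)+\ln(2\lambda)$ is decreasing and is positive at $1/2$.

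Summing over the eigenvalues gives
$$\|H'-I\|_F^2\le16s,\qquad B(H',I)\le4s,\qquad\ln\det H-\ln\det H'\le4s.$$

Let $E=H-H'\succeq0$. The difference $\ln\det(Y+E)-\ln\det Y=\ln\det(I+E^{1/2}Y^{-1}E^{1/2})$ is nonincreasing in $Y$. Comparing $Y=H'+(q/p)S$ with $Y=H'$ in (6), we get
$$J(H,S)-J(H',S)\le\tfrac12(a+b)\,q\,(\ln\det H-\ln\det H')\le2s.$$

Next let $A=pI+qS$, which is the minimizer for $J(I,S)$. Since $A\succeq\alpha I$, (7) gives $\|A^{-1}-I\|_F^2\le4B(I,A)/\alpha$. Using this $A$ as a candidate for $J(H',S)$ and applying (5),
$$J(H',S)\le J(I,S)+a\big[4s+4\sqrt{sB(I,A)/\alpha}\,\big].$$
The claim follows because $a\le1$ and $aB(I,A)\le J(I,S)$. ∎

The second lemma shows that a small overlap forces a large merging cost. Let $\bar\alpha$ be the average of the two smallest $\alpha_j^*$.

**Lemma 2.** *For $i\ne l$ we have $\int\min(G_i,G_l)\,dx\le2e/\alpha^2$. If $e<\alpha^2/4$, then*
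$$T\ge\bar\alpha\ln\Big(1+\alpha\ln\frac{\alpha^2}{4e}\Big).$$

**Proof.** The first claim follows by integrating
$$\alpha\min(G_i,G_l)\le P\min(h_i^*,1-h_i^*)\le2P\sum_{k\ne i}h_i^*h_k^*.$$

By the Cauchy–Schwarz inequality, $(\int\sqrt{G_iG_l})^2\le2\int\min(G_i,G_l)$. Hence $\beta:=-\ln\int\sqrt{G_iG_l}\ge\frac12\ln(\alpha^2/4e)$. Put
$$v=m_i^*-m_l^*,\qquad S_t=t\Sigma_i^*+(1-t)\Sigma_l^*,\qquad g(t)=\ln\det S_t-t\ln\det S_1-(1-t)\ln\det S_0.$$
A Gaussian integral gives $\beta=\beta_1+\beta_2$, where $\beta_1=v^{\mathrm T}S_{1/2}^{-1}v/8$ and $\beta_2=g(1/2)/2$.

The matrix $pH_i+qH_l$ corresponds to the covariance $S_p+pq\,vv^{\mathrm T}$, so
$$J(H_i,H_l)=\tfrac12(\alpha_i^*+\alpha_l^*)\big[\ln(1+pq\,v^{\mathrm T}S_p^{-1}v)+g(p)\big].\tag{8}$$
Here $S_p\preceq2S_{1/2}$. Also $g(p)\ge2\min(p,q)\,g(1/2)$, because $g$ is concave and vanishes at $0$ and $1$. The bracket is therefore at least $\ln(1+4pq\beta_1)+4pq\beta_2\ge\ln(1+4pq\beta)$. Finally, $pq\ge\alpha/2$. ∎

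## 3. Main results

We study one EM step by splitting each true Gaussian among the fitted components. For a given $\Theta$, let
$$t_{ij}=\int h_jG_i\,dx,\qquad s_{ij}=\ln(1/t_{ij}),\qquad w_{ij}=\alpha_i^*t_{ij},\qquad\mu_{ij}=h_jG_i/t_{ij},$$
and let $R_{ij}$ be the moment matrix of $\mu_{ij}$. From $\mu_{ij}\le G_i/t_{ij}$, (4) and (2),
$$B(R_{ij},H_i)\le s_{ij},\qquad\alpha_j^+=\sum_iw_{ij},\qquad\alpha_j^+A_j^+=\sum_iw_{ij}R_{ij}.\tag{9}$$

Moreover, $P=\sum_{i,j}w_{ij}\mu_{ij}$, and $P/P(\cdot|\Theta)\ge w_{ij}\mu_{ij}/(\alpha_jQ_j)$ for each pair $i,j$. Take logarithms, integrate against $w_{ij}\mu_{ij}$, and sum. By (4) and $\sum w_{ij}\ln w_{ij}\ge-2\ln K$,
$$\sum_{i,j}w_{ij}\big[B(R_{ij},A_j)+\ln(1/\alpha_j)\big]\le L(\Theta)+2\ln K.\tag{10}$$
This inequality is a form of the free-energy description of EM [23].

We can now state the main theorem.

**Theorem 1.** *Let $\alpha\in(0,1/2]$ and $\eta\in(0,1)$. There are positive constants $e_0,C_0,C_1$, depending only on $\alpha$ and $\eta$, such that the following holds in every dimension, for every $\Theta^*$ with $\min_j\alpha_j^*\ge\alpha$ and $e\le e_0$.*

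*(i) $M$ maps $W$ into itself, and its Jacobian satisfies $\|DM(\Theta)\|_*\le e^{1-\eta}$ for all $\Theta\in W$.*

*(ii) Let $(C_0/T)^{1/6}\le\varepsilon<1$, and put*
$$\mathcal L_\varepsilon=\{\Theta:L(\Theta)\le(1-\varepsilon)T\},\qquad n=\lceil C_1\varepsilon^{-5}\rceil.$$
*Every $\Theta^{(0)}\in\mathcal L_\varepsilon$ satisfies, after a relabelling of its components,*
$$\|M^{n+k}(\Theta^{(0)})-\Theta^*\|_*\le e^{(1-\eta)k}\qquad\text{for all }k\ge0.\tag{11}$$

*(iii) Fix $\Theta^*$ and such an $\varepsilon$. Almost surely, for all sufficiently large $N$, the mapping $M_N$ has exactly one fixed point $\Theta^N$ in $W$, and (11) holds with $M_N,\Theta^N$ in place of $M,\Theta^*$, simultaneously for all $\Theta^{(0)}\in\mathcal L_\varepsilon$. Moreover, $\Theta^N\to\Theta^*$.*

*(iv) There is an initial value with $L(\Theta^{(0)})\le T$ whose iterates, under $M$ or $M_N$, all contain two identical Gaussians. In particular, EM does not converge correctly from it.*

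**Proof.** Below, $C$ denotes a constant that depends only on $\alpha$ and $\eta$. It does not depend on $e_0$ or $C_0$, which will be taken sufficiently small and sufficiently large.

*Step 1: contraction on $W$.* Let $\xi_j=\Sigma_j^{*-1/2}(x-m_j^*)$ and
$$\Phi_j(\Theta)=E_P\big[h_j\,(1,\ \xi_j,\ \xi_j\xi_j^{\mathrm T}-I)\big].$$
Then $\Phi_j(\Theta^*)=(\alpha_j^*,0,0)$. Also $(\alpha_j^+,u_j^+,V_j^+)=\Psi(\Phi_j(\Theta))$, where
$$\Psi(a,v,Y)=(a,\ v/a,\ Y/a-vv^{\mathrm T}/a^2).$$

Fix $\Theta\in W$ and differentiate along a direction of unit invariant norm, denoted by a dot. Let $\ell_j$ be the derivative of $\ln(\alpha_jQ_j)$. The inner product of $\dot\Phi_j$ with a unit vector is
$$\sum_{k\ne j}\int h_jh_k(\ell_j-\ell_k)\,f\,P\,dx,\tag{12}$$
where $f$ is a quadratic polynomial with $\|f\|_{L^2(G_j)}\le\sqrt2$.

Omitting the index $j$ on $u,V,\xi$, put $S=(I+V)^{-1}$ and $Y=S\dot VS$. Then
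$$\ell_j=\tfrac12(\xi^{\mathrm T}Y\xi-\operatorname{tr}Y)+(S\dot u-Yu)^{\mathrm T}\xi+\frac{\dot\alpha_j}{\alpha_j}-\dot u^{\mathrm T}Su+\tfrac12u^{\mathrm T}Yu-\tfrac12\operatorname{tr}(\dot VS^2V).$$
Since $\|S\|_{\rm op}\le2$, we get $\|\ell_j\|_{L^2(G_j)}\le C\ln(1/e)$.

Let $\kappa=16/\eta$. Gaussian hypercontractivity [24, Theorem 5.10] states that $\|g\|_\kappa\le(\kappa-1)\|g\|_2$ for every polynomial $g$ of degree at most two. So the bounds on $f$ and $\ell_j$ also hold in $L^\kappa(G_j)$, up to a constant factor.

Let $\rho_j=Q_j/G_j$. For $\vartheta=\pm\kappa$ we have $\|(1-\vartheta)V\|_{\rm op}\le2\kappa r\le1/2$, and
$$\ln\int\rho_j^\vartheta G_j\,dx=\frac{\vartheta(\vartheta-1)}2u^{\mathrm T}\big(I+(1-\vartheta)V\big)^{-1}u+\frac12\ln\frac{\det(I+V)^{1-\vartheta}}{\det(I+(1-\vartheta)V)}.$$
Since $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$, this is at most $3\kappa^2(|u|^2+\|V\|_F^2)$. Hence $\|\rho_j^{\pm1}\|_{L^\kappa(G_j)}\le e^{-3\kappa r}$.

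For any $l$,
$$h_jh_k\,\alpha_l^*G_l=\frac{\alpha_l^*}{\alpha_l\rho_l}\,h_jh_kh_l\,P(\cdot|\Theta)\le\frac{2\min(Q_j,Q_k,Q_l)}{\alpha\rho_l}\le\frac{2(\rho_j+\rho_k+\rho_l)}{\alpha\rho_l}\,\omega,$$
where $\omega=\min(G_j,G_k,G_l)$. The measure $\omega\,dx$ is dominated by each of these three Gaussians. Its mass is at most $2e/\alpha^2$ by Lemma 2, because $j\ne k$.

Insert this bound into (12) and apply Hölder's inequality with four factors in $L^\kappa(\omega)$. The result is
$$|\dot\Phi_j|\le C\,e^{1-4/\kappa-6\kappa r}\ln(1/e)\le C\,e^{1-3\eta/8}\ln(1/e).$$

The set $W$ is convex and has diameter at most $C\sqrt{\ln(1/e)}$. For small $e_0$, therefore, $\Phi_j(W)$ lies within $\alpha/2$ of $(\alpha_j^*,0,0)$, where $\|D\Psi\|\le C$. Put $r_0=\min(r,\alpha/2)$. Decreasing $e_0$, we obtain
$$\|DM(\Theta)\|_*\le e^{1-\eta/2},\qquad\|M(\Theta)-\Theta^*\|_*\le r_0/2\qquad(\Theta\in W).\tag{13}$$
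The ball of radius $r_0$ about $\Theta^*$ lies in $W$, so (i) follows.

*Step 2: one iteration pairs the fitted components with the true ones.* From now on $T\ge C_0\varepsilon^{-6}$. Put
$$\delta=\alpha\varepsilon/4,\qquad\Lambda=3/(\alpha\delta^3)\le C\varepsilon^{-3}.$$
Call $\Theta$ *matched* if
$$\alpha_i\ge\alpha\delta\ \text{ and }\ H_i\preceq\Lambda A_i\ \text{ for all }i,\qquad\sum_i\alpha_i^*B(H_i,A_i)\le(1-\varepsilon/2)T.$$

Let $\Theta\in\mathcal L_\varepsilon$. We show that there is a permutation $\pi$, with $t_{i\pi(i)}\ge\delta$ for all $i$, such that $M(\Theta)$ is matched once its component $\pi(i)$ is given the label $i$.

Write $B_{ij}=B(R_{ij},A_j^+)$. By (9), (10) and the centroid property,
$$\sum_{i,j}w_{ij}B_{ij}\le(1-\varepsilon)T+2\ln K.$$
For each $i$, the numbers $t_{ij}$ that are at least $\delta$ have sum at least $1-\varepsilon/4$. Among the corresponding indices $j$, let $\pi(i)$ minimize $B_{ij}$. Then
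$$\sum_i\alpha_i^*B_{i\pi(i)}\le\frac{(1-\varepsilon)T+2\ln K}{1-\varepsilon/4}\le(1-3\varepsilon/4)T+3\ln K.$$

For $j=\pi(i)$ we have $s_{ij}\le\ln(1/\delta)\le C/\varepsilon$ and $\alpha_j^+\ge w_{ij}\ge\alpha\delta$. Lemma 1(a) and (9) give
$$H_i\preceq3\delta^{-2}R_{ij}\preceq\Lambda A_j^+.$$
By Lemma 1(b) and the arithmetic–geometric mean inequality, $c_i^+=B(H_i,A_j^+)$ satisfies
$$c_i^+\le B_{ij}+3\sqrt{\Lambda c_i^+s_{ij}}+4\Lambda s_{ij}\le B_{ij}+\frac\varepsilon8c_i^++C\varepsilon^{-5}.$$
Since $\varepsilon T\ge C_0\varepsilon^{-5}$, it follows for large $C_0$ that
$$\sum_i\alpha_i^*c_i^+\le(1-5\varepsilon/8)T+C\varepsilon^{-5}\le(1-\varepsilon/2)T.$$

If $\pi(i)=\pi(l)$ for some $i\ne l$, Definition 2 would give $T\le\alpha_i^*c_i^++\alpha_l^*c_l^+<T$. Hence $\pi$ is a permutation, and the claim is proved.

*Step 3: a matched parameter misassigns exponentially little mass.* The reason is that a component taking appreciable mass from a second true Gaussian would provide a way to merge the two at cost below $T$.

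Let $\Theta$ be matched, and put $c_i=B(H_i,A_i)\le T/\alpha$. Fix $i\ne j$ and write $s=s_{ij}$. Since $h_j\le Q_j/(\alpha_iQ_i)$,
$$\frac{\mu_{ij}}{Q_j}\le\frac{G_i}{t_{ij}\,\alpha\delta\,Q_i}.$$
Take logarithms and integrate against $\mu_{ij}$. By (4), (9) and Lemma 1(b),
$$\begin{aligned}B(R_{ij},A_j)&\le s+\ln\frac1{\alpha\delta}+B(R_{ij},A_i)-B(R_{ij},H_i)\\&\le c_i+C\big(\varepsilon^{-1}+\sqrt{\varepsilon^{-3}Ts}+\varepsilon^{-3}s\big).\end{aligned}\tag{14}$$

Suppose that $s\le\gamma\varepsilon^5T$ for a constant $\gamma\in(0,1)$. The last term of (14) is then at most $C(C_0^{-1}+2\sqrt\gamma)\,\varepsilon T$, which is below $\varepsilon T/4$ for small $\gamma$ and large $C_0$. With weights $\alpha_i^*,\alpha_j^*$, this gives
$$J(R_{ij},H_j)\le\alpha_i^*B(R_{ij},A_j)+\alpha_j^*c_j\le(1-\varepsilon/4)T.$$
Lemma 1(c) now yields
$$T\le J(H_i,H_j)\le(1-\varepsilon/4)T+\big(6\gamma+4\sqrt{\gamma/\alpha}\,\big)\varepsilon T,$$
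which is impossible for small $\gamma$. Fix such a $\gamma$, depending only on $\alpha$ and $\eta$. We have proved that
$$s_{ij}\ge\sigma:=\gamma\varepsilon^5T\ge\gamma C_0/\varepsilon\qquad(i\ne j).\tag{15}$$

For large $C_0$, this implies $t_{ij}<\delta$ whenever $i\ne j$. So if a matched $\Theta$ belongs to $\mathcal L_\varepsilon$, the permutation of Step 2 is the identity, and $M(\Theta)$ is matched too. The ascent property keeps all iterates in $\mathcal L_\varepsilon$, and $M$ commutes with relabelling. Therefore, after one relabelling of $\Theta^{(0)}\in\mathcal L_\varepsilon$, every iterate $\Theta^{(k)}=M^k(\Theta^{(0)})$ with $k\ge1$ is matched.

*Step 4: the iterates enter $W$.* When working with component $j$, use the coordinates $(1,\xi_j)$. In these coordinates $H_j=I$ and
$$A_j-I=U_j:=\begin{pmatrix}0&u_j^{\mathrm T}\\u_j&V_j+u_ju_j^{\mathrm T}\end{pmatrix}.$$
Put $\chi(\Theta)=\max_j\|U_j\|_F$, and let $\Theta$ be matched. Applying Lemma 1(a) to $B(H_j,A_j)\le T/\alpha$ gives
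$$\chi(\Theta)\le(1+4T/\alpha)\exp(1+2T/\alpha)\le\exp(3T/\alpha).\tag{16}$$

From (9) and $\sum_lw_{jl}(R_{jl}-I)=0$,
$$\alpha_j^+U_j^+=\sum_{i\ne j}w_{ij}(R_{ij}-I)-\sum_{l\ne j}w_{jl}(R_{jl}-I).$$
Lemma 1(a) bounds the matrices on the right:
$$\|R_{jl}-I\|_F\le1+4s_{jl},\qquad\|R_{ij}-I\|_F\le\|A_j\|_{\rm op}\big(1+4B(R_{ij},A_j)\big)+\|U_j\|_F.$$

By (15), $T\le s_{ij}/(\gamma\varepsilon^5)$ and $\varepsilon^{-1}\le s_{ij}$, so (14) gives $B(R_{ij},A_j)\le Cs_{ij}^6$. We also have
$$\|A_j\|_{\rm op}\le1+\chi(\Theta),\qquad w_{ij}\le\exp(-s_{ij}),\qquad|\alpha_j^+-\alpha_j^*|\le K\exp(-\sigma).$$
Put $\tau=\exp(-\sigma/2)\le\exp(-\gamma C_0/2)$. For large $C_0$, these bounds give $\alpha_j^+\ge\alpha/2$ and
$$\chi(M(\Theta))\le\tau\,(1+\chi(\Theta)),\qquad|\alpha_j^+-\alpha_j^*|\le\tau\le1/2.$$

Iterating from (16),
$$\chi(\Theta^{(k)})\le\tau^{k-1}\exp(3T/\alpha)+2\tau\le3\tau\qquad\text{for }k\ge2+\frac6{\alpha\gamma\varepsilon^5}.$$
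Take $C_1=2+6/(\alpha\gamma)$. At step $n$ we then have $|u_j|\le3\tau$ and $\|V_j\|_F\le3\tau+9\tau^2$. For large $C_0$ this gives
$$\|\Theta^{(n)}-\Theta^*\|_*\le r_0/2.\tag{17}$$
Since $M(\Theta^*)=\Theta^*$, (ii) follows from (i).

*Step 5: large samples.* Let $\Theta\in\mathcal L_\varepsilon$, with $\pi$ as in Step 2. By (10), both $B(R_{i\pi(i)},A_{\pi(i)})$ and $\ln(1/\alpha_{\pi(i)})$ are at most $(T+2\ln K)/(\alpha\delta)$. Also $B(R_{i\pi(i)},H_i)\le\ln(1/\delta)$. The function $\psi$ tends to infinity at $0$ and at $\infty$, and $\pi$ is onto. Hence $\mathcal L_\varepsilon$ has compact closure in the parameter space. Let $\mathcal K$ be a compact neighborhood of the union of this closure and $W$.

We use the uniform strong law [25]: if $g(x,\Theta)$ is measurable in $x$, continuous in $\Theta$ on a compact set, and dominated by an integrable function of $x$, then its sample averages converge uniformly almost surely. On $\mathcal K$, the functions $h_jzz^{\mathrm T}$ and their first derivatives in $\Theta$ are dominated by a polynomial in $x$, and $E_P[h_j]$ is bounded away from zero. So $M_N\to M$ and $DM_N\to DM$ uniformly on $\mathcal K$, almost surely.

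By (13), for large $N$ the mapping $M_N$ sends $W$ into itself with Lipschitz constant at most $e^{1-\eta}$. Its unique fixed point in $W$ satisfies
$$\|\Theta^N-\Theta^*\|_*\le\frac{\|M_N(\Theta^*)-\Theta^*\|_*}{1-e^{1-\eta}}\longrightarrow0.$$

Since $M(\mathcal L_\varepsilon)\subset\mathcal L_\varepsilon$ and $M$ is uniformly continuous on $\mathcal K$, induction gives $M_N^n\to M^n$ uniformly on $\mathcal L_\varepsilon$. By (17), for large $N$ the relabelled point $M_N^n(\Theta^{(0)})$ lies within $r_0$ of $\Theta^*$. It is thus in $W$ and within distance one of $\Theta^N$. This proves (iii).

*Step 6: sharpness.* Let $i,l$ and $Q$ attain the minimum in Definition 2. Keep the true proportions, set $Q_i=Q_l=Q$, and set $Q_j=G_j$ for all other $j$. Joint convexity of the divergence gives $L\le T$.

Whenever $Q_i=Q_l$, the ratio $h_i/h_l$ is constant, so the two updated Gaussians coincide under both $M$ and $M_N$. The true components are distinct, because $T>0$ by Lemma 2. This proves (iv). ∎

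The fixed points of $M_N$ are the solutions of the likelihood equations. Any consistent solution therefore equals $\Theta^N$ for large $N$, so (iii) is correct convergence in the sense of [6].

Part (i) bounds the spectral radius of $DM(\Theta^*)$ by $e^{1-\eta}$. If the true covariance eigenvalues stay in a fixed compact subset of $(0,\infty)$, the invariant and Euclidean norms are uniformly equivalent. In that case (i) also gives the Euclidean estimate of [6], with exponent arbitrarily close to $1$ instead of $0.5$.

To express the threshold, let $T_{\rm EM}$ be the infimum of $L$ over the initial values from which population EM does not converge to a relabelling of $\Theta^*$. Let $T_{K-1}$ be the infimum of $\mathrm{KL}(P\|P')$ over mixtures $P'$ of $K-1$ Gaussians.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$T-C_0^{1/6}\,T^{5/6}\le T_{\rm EM}\le T_{K-1}\le T.$$
*As $e\to0$ with $\alpha$ fixed, the quantities $T_{\rm EM}$, $T_{K-1}$ and $T$ are asymptotically equivalent, and $T_{\rm EM}\ge(\bar\alpha-o(1))\ln\ln(1/e)$. Both statements hold uniformly in $d$ and $\Theta^*$.*

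**Proof.** The first inequality is trivial if $T\le C_0$. Otherwise it follows from (ii) with $\varepsilon=(C_0/T)^{1/6}$. A mixture of $K-1$ Gaussians can be written with $K$ components by duplicating one, and the copies never separate. This gives the second inequality. The mixture in Step 6 gives the third. The remaining statements follow from Lemma 2. ∎

## 4. Examples

*A common covariance.* Let all true covariances be equal. Suppose that the least Mahalanobis distance $\Delta$ between the means is attained by the two lightest components. Since $h_i^*h_j^*P\le\sqrt{G_iG_j}$, we have $e\le\exp(-\Delta^2/8)$. By (8),
$$T\le\bar\alpha\ln(1+\Delta^2/4)\le\bar\alpha\ln\big(1+2\ln(1/e)\big).$$
Thus $T_{\rm EM}\sim\bar\alpha\ln\ln(1/e)$, and the constant in Corollary 1 is optimal.

Moving these two means to their midpoint gives a failing initial value at invariant distance $\Delta/2\le\sqrt{2\ln(1/e)}$. So the radius of $W$ in the mean directions also has the best possible order.

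*A distant initial value.* Let $P=\frac12N(0,1)+\frac12N(\Delta,1)$, for which $T=\ln\Delta+O(1)$. Fix $\theta\in(1,2)$, and start with equal proportions and
$$Q_1=N(0,1),\qquad Q_2=N(\Delta+\Delta^\theta,\ \Delta^{2\theta}).$$
Then $L\le\frac12\mathrm{KL}(G_2\|Q_2)=\frac\theta2\ln\Delta+o(1)$. For large $\Delta$, EM therefore converges correctly, and it enters $W$ within a number of steps that does not depend on $\Delta$. The initial mean is wrong by $\Delta^\theta$, far more than the separation, so this point lies outside the parameter balls of [8–11].

*Equal means.* Let $P=\frac12N(0,I_d)+\frac12N(0,2I_d)$. Here $T=\frac d4\ln\frac98$ and $e\le\int\sqrt{G_1G_2}\,dx=\exp(-T)$. Theorem 1 applies for large $d$, although the means are not separated at all. It gives
$$T_{\rm EM}=\frac d4\ln\frac98-O(d^{5/6}).$$

## 5. Conclusions

For Gaussian mixtures with proportions bounded below and small overlap, the expected log-likelihood that guarantees correct convergence of EM is, to leading order in the deficit, that of the best mixture with one component fewer. This holds in every dimension and for arbitrary covariance matrices. The growth of the convergence region observed in [6] is thereby proved, with its exact worst-case rate on the likelihood scale.

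The result has several limits.

- The constants are not practical. Since $T$ may grow only like $\ln\ln(1/e)$, the condition $T\ge C_0\varepsilon^{-6}$ can require an extremely small overlap.
- As in [6], the sample size is not quantified. The level set is defined by the expected likelihood, because the sample likelihood is unbounded.
- The level set need not contain the parameter balls of [8–11]. Those works also give explicit sample sizes for their narrower models.
- Sharpness refers to convergence from every point of a level set. Generic initial values may succeed beyond it.

We do not know whether the error term $O(T^{5/6})$ can be replaced by a constant.
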